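# Conjugacy of polynomial inner mappings near a sink is not classifiable by countable structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vlasenko constructed a sequence of inner mappings that are pairwise non-conjugate on the punctured basin of a sink. We give a two-parameter family of real polynomial inner mappings of the plane, of algebraic degree six, in which conjugacy on this basin is not classifiable by countable structures. This holds on every nonempty open set of parameters. We also find the least algebraic degree in which an attracting two-fold branch point in the plane has infinitely many local conjugacy classes: quadratic maps give exactly four classes, and cubic maps give a continuum.

**Keywords:** inner mappings, wandering set, topological conjugacy, neutral section, turbulence

**UDC** 517.938.5

Let $f$ be an inner (continuous, open, finite-to-one) mapping of the plane $\mathbb C=\{z=x+iy\}$. We call the origin a *branched sink* if it is an attracting fixed point and a two-fold branch point of $f$. The punctured basin $W_f=\{z\ne0: f^n(z)\to0\}$ consists of wandering points.

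For homeomorphisms, the work of Birkhoff and Smith [1] leaves nothing but orientation to classify on such a basin. For holomorphic maps, Böttcher's theorem gives one local class of branched sinks. Vlasenko [2] showed that inner mappings have infinitely many classes, using products of a translation with a circle covering. Circle coverings were classified by Iglesias, Portela, Rovella and Xavier [3], and form uncountably many classes. Among polynomial inner mappings, quadratic ones were studied by Fletcher and Fryer [4] and by Vlasenko and Goltsov [5], who obtained partial classification results.

Foreman and Gorodetski [6] proved that $C^\infty$ surface diffeomorphisms have no complete Borel numerical invariants. Peng [7] proved that they are not classifiable by countable structures. Both constructions modify a map independently on infinitely many discs, which is impossible for analytic maps.

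Here we obtain the same conclusions with two real parameters, in an arbitrarily small neighbourhood of one sink. Put
$$f_{a,b}(z)=\bigl(z^2+a|z|^2\bigr)\bigl((y-bx)^2+|z|^4\bigr),\qquad -1<a<1,\quad b\in\mathbb R .$$
Each $f_{a,b}$ is a two-fold branched covering of the plane with a branched sink at $0$.

**Theorem 1.** *Let $U\subset(-1,1)\times\mathbb R$ be nonempty and open. Topological conjugacy of the maps $f_{a,b}$, $(a,b)\in U$, is not classifiable by countable structures, and eventual equality of binary sequences reduces to it continuously. Conjugacy may be taken locally at $0$, on the punctured basins, or on the whole plane.*

**Theorem 2.** *(a) The cubic maps*
$$z\mapsto e^{i\pi\rho}\bigl(xy-x^3+i(y^2-2x^2y)\bigr),\qquad \rho\in(0,\tfrac12)\setminus\mathbb Q,$$
*are inner mappings with a branched sink at $0$, and no two are locally conjugate there.*

*(b) Polynomial maps of degree at most two with a branched sink at $0$ form exactly four local conjugacy classes.*

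**Theorem 3.** *A $C^\infty$ germ with the same $17$-jet at $0$ as $f_{a,b}$ is locally conjugate to $f_{a,b}$.*

Thus the phenomenon has finite codimension. Consider a smooth finite-parameter family of maps fixing $0$ whose $17$-jet takes a value $f_{a,b}$ at a parameter where the jet map is a submersion. This is an open condition. Composing with a local section shows that local conjugacy in the family is not classifiable by countable structures.

We do not know whether non-classifiability already occurs in degrees three to five.

## Preliminaries.

Write $\mathbb T=\mathbb R/\mathbb Z$, and let $\|\cdot\|$ on real numbers be the distance to the nearest integer. A hat marks objects belonging to the second of two maps.

**Definition 1** ([2]). The *neutral section* of $z$ is $\bigcup_{n\ge0}f^{-n}(f^n(z))$.

Conjugacies preserve neutral sections. A real function satisfying $u\circ f=2u$ is constant on each of them.

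**Definition 2.** An equivalence relation is *classifiable by countable structures* if there is a Borel assignment of countable structures (graphs, groups, etc.) to points such that two points are equivalent exactly when their structures are isomorphic.

As in [7], we use the turbulence of the action of $c_0$ on $\mathbb R^{\mathbb N}$.

**Hjorth's theorem** ([8, Chapter 3]). *Suppose a Borel assignment of countable structures to points of $\mathbb R^{\mathbb N}$ gives isomorphic structures to $x,\hat x$ whenever $x_j-\hat x_j\to0$. Then the isomorphism type is constant on a comeager set.*

All polynomial maps below satisfy $f(0)=0$, $Df(0)=0$, and restrict to double coverings of $\mathbb C\setminus\{0\}$. If $D$ is a small closed disc about $0$, the sets $D_n=f^{-n}(D)\setminus\{0\}$ are increasing punctured discs whose union is the annulus $W_f$. Adding its two ends gives a map of the kind considered in [2]: an inner mapping of the sphere whose only nonwandering points are a sink and a source.

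**Lemma 1.** *Two such maps are locally conjugate at $0$ if and only if they are conjugate on their punctured basins.*

*Proof.* A conjugacy of the basins respects the end to which orbits converge, so it extends to $0$.

Conversely, let $h$ be a local conjugacy defined on $D$, and put $\hat D_n=\hat f^{-n}(h(D_0))$. The maps $f^n:D_n\to D_0$ and $\hat f^n:\hat D_n\to\hat D_0$ are connected $2^n$-fold coverings of annuli. Hence $h$ has a unique lift to a homeomorphism $h_n:D_n\to\hat D_n$ agreeing with $h$ on $D_0$. By uniqueness of lifts, $h_{n+1}$ extends $h_n$ and $\hat fh_{n+1}=h_nf$. ∎

The next lemma is a version of the classical pull-back argument for expanding maps [9].

**Lemma 2.** *Let $F=(T_\vartheta(t),2\vartheta)$ and $\hat F=(\hat T_\vartheta(t),2\vartheta)$ be continuous maps of $\mathbb R\times\mathbb T$. Suppose all difference quotients of $T_\vartheta,\hat T_\vartheta$ lie in $[4,6]$, and $|T_\vartheta(t)-\hat T_\vartheta(t)|\le C(1+|t|)^{2/3}$. Then $F$ and $\hat F$ are conjugate by a homeomorphism preserving both ends.*

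*Proof.* The first coordinate $T^n_\vartheta$ of $F^n$ satisfies $|T_\vartheta^n(t)|\le6^n(|t|+C')$. For $h_n=(\hat T^n_\vartheta)^{-1}T^n_\vartheta$ this gives
$$|h_{n+1}-h_n|\le C''4^{-n}6^{2n/3}(1+|t|)^{2/3}.$$
Since $6^{2/3}<4$, the limit defines a continuous fibre-preserving map $h$ with $hF=\hat Fh$. It moves $t$ by $O((1+|t|)^{2/3})$.

Exchanging the two maps gives $\hat h$. The composition $\hat hh$ commutes with $F$ and obeys the same bound. So the orbits of $p$ and $\hat hh(p)$ are $O(6^{2n/3})$ apart at time $n$. Distinct points of a fibre separate at rate at least $4^n$, hence $\hat hh=\mathrm{id}$. Similarly $h\hat h=\mathrm{id}$. ∎

## Conjugacy conditions for the family.

In the coordinates $z=e^{-t+2\pi i\theta}$, the map $f_{a,b}$ is
$$(t,\theta)\mapsto\Bigl(4t-\log\bigl(q(\theta)+e^{-2t}\bigr)-\log|e^{4\pi i\theta}+a|,\ g_a(\theta)\Bigr),\tag{1}$$
where
$$q(\theta)=(\sin2\pi\theta-b\cos2\pi\theta)^2,\qquad g_a(\theta)=\tfrac1{2\pi}\arg(e^{4\pi i\theta}+a).$$
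The $t$-derivative of the first coordinate lies in $[4,6]$, and
$$g_a'(\theta)=1+\frac{1-a^2}{|e^{4\pi i\theta}+a|^2}>1 .$$
So $g_a$ is an expanding double covering of $\mathbb T$. Let $\psi_a$ be the orientation-preserving conjugacy with $g_a(\psi_a(\vartheta))=\psi_a(2\vartheta)$; it depends continuously on $a$. We use the same letters for the lifts fixing $0$. The map $\psi_a$ also fixes $1/4$ and $1/2$.

For $\gamma\in(0,1)\setminus\{1/2\}$ put
$$b(a,\gamma)=\tan 2\pi\psi_a(\gamma/2).$$
This function is continuous, and for each $a$ it takes every nonzero real value. Fix $\gamma$ and take $b=b(a,\gamma)$. Define
$$\ell(\vartheta)=-\log\|\psi_a(\vartheta)-\psi_a(\gamma)\|,\qquad S_n=S_n(a)=\log(g_a^n)'(\psi_a(\gamma)).$$
Implied constants may depend on the maps under consideration, but not on points or indices.

The map $g_a$ is doubling followed by a diffeomorphism, so $q(\theta)\asymp\|g_a(\theta)-\psi_a(\gamma)\|^2$. In the coordinate $\vartheta=\psi_a^{-1}(\theta)$, the map (1) is therefore at bounded distance from
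$$F_a(t,\vartheta)=\bigl(4t+2\min(t,\ell(2\vartheta)),\ 2\vartheta\bigr).$$
By Lemma 2 they are conjugate. The punctured basin corresponds to $\{t>0\}$.

There are positive constants with $c_1n\le S_n\le c_2n$. By bounded distortion, $\log (g_a^n)'\circ\psi_a$ varies by $O(1)$ on intervals of length $O(2^{-n})$. If $|\vartheta-\gamma|\asymp2^{-n}$, the lift $g_a^n$ takes the interval between $\psi_a(\gamma)$ and $\psi_a(\vartheta)$ to one of length $\asymp1$. Hence
$$\ell(\vartheta)=S_n+O(1)\quad\text{when }\|\vartheta-\gamma\|\asymp2^{-n}.\tag{2}$$

We now compare two parameters $a,\hat a$ with the same $\gamma$.

**Lemma 3.** *If $\hat S_n=cS_n+O(n^{2/3})$ for some $c>0$, the two polynomial maps are conjugate on the plane by a homeomorphism fixing $0$.*

*Proof.* Rescaling $t$ replaces $\ell$ by $c\ell$. When $\|\vartheta-\gamma\|\asymp2^{-n}$, $n\ge1$, the numbers $c\ell(\vartheta)$ and $\hat\ell(\vartheta)$ are of order $n$ and differ by $O(n^{2/3})$. Their minima with $t$ coincide unless $n=O(1+|t|)$. Lemma 2 applies. ∎

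For a partial converse, fix a binary word $e=e_0\,0\,1^K\,0$, where $e_0$ is arbitrary and $K\ge|e_0|+2$. Call $\gamma$ *admissible* if its binary expansion is $e$ followed by words $0^k1$, with $k\ge1$ and $k$ unbounded. Put
$$n_1=|e|,\qquad n_{l+1}=n_l+4^{n_l}+3 .$$
These numbers depend only on $e$.

**Lemma 4.** *Let $\gamma$ be admissible, and let $F_a,F_{\hat a}$ be conjugate on $\{t>0\}$. There is $C$ such that, for all $L\ge1$, $n\ge n_{L+1}$ and $|e|\le N,N^*\le\sqrt L\,4^n$,*
$$|S_{N^*}-4S_N|\le4^n\quad\Longrightarrow\quad|\hat S_{N^*}-4\hat S_N|\le C4^n .$$

*Proof.* **Step 1: neutral sections.** For a dyadic rational $\vartheta$ put
$$V(\vartheta)=2\sum_{i\ge1}4^{-i}\ell(2^i\vartheta).$$
Call $(t,\vartheta)$ *free* if its orbit $(t_i,2^i\vartheta)$ satisfies $\ell(2^i\vartheta)\le t_{i-1}$ for all $i\ge1$. As long as these inequalities hold,
$$4^{-i}t_i=t+2\sum_{j=1}^i4^{-j}\ell(2^j\vartheta).\tag{3}$$
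Thus two free points with dyadic angles lie in the same neutral section exactly when they have the same value of $t+V(\vartheta)$.

**Step 2: test angles.** Let $\gamma_i$ be the digits of $\gamma$. For $N\ge|e|$ define the word
$$v_N=\gamma_1\dots\gamma_N\,0\,(1-\gamma_{N+2})\,0 .$$
Let $\vartheta_L$ have the word $v_{4^{n_l}}$ immediately after digit $n_l$ for $l=1,\dots,L$, and zeros elsewhere. In particular $\vartheta_0=0$. For $n\ge n_{L+1}$, obtain $\vartheta_L[n,N]$ by also writing $v_N$ after digit $n$.

These expansions avoid $1^{K+1}$, and contain $e$ only at the starts of the inserted words. If a shifted expansion does not begin with $e$, its value is bounded away from $\gamma$, so $\ell=O(1)$ there. If it begins with $v_N$, it first differs from $\gamma$ at digit $N+1$ or $N+2$. Since both avoid $1^{K+1}$, their distance is $\asymp2^{-N}$, and $\ell=S_N+O(1)$ by (2). Therefore
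$$V(\vartheta_L)=2\sum_{l\le L}4^{-n_l}S_{4^{n_l}}+O(1),\qquad V(\vartheta_L[n,N])=V(\vartheta_L)+2\cdot4^{-n}S_N+O(1).\tag{4}$$
In particular, $V(\vartheta_L)\to\infty$ with bounded increments.

There is $s_0>0$ such that, for $t\ge s_0$, all points $(t,\vartheta_L)$ are free, as are all $(t,\vartheta_L[n,N])$ with $N\le\sqrt L\,4^n$. Indeed, except at time $n$ we have $\ell(2^i\vartheta)\le c_24^i+O(1)$ and $t_{i-1}\ge4^{i-1}t$. At time $n$, (3) gives
$$t_{n-1}\ge4^{n-1}\bigl(t+2c_1L-O(1)\bigr),\qquad\text{whereas}\qquad \ell(2^n\vartheta)\le c_2\sqrt L\,4^n+O(1).$$
Choose $s_0$ to work for both maps.

The numbers having an expansion that avoids $1^{K+1}$ form a compact set. It does not contain $-\gamma$, because $\gamma$ is not dyadic and has arbitrarily long runs of zeros. So $\hat\ell$ is uniformly bounded on the orbits of the angles $-\vartheta_L$. Hence $\hat V(-\vartheta_L)=O(1)$. After increasing $s_0$, the points $(t,-\vartheta_L)$ with $t\ge s_0$ are free for $F_{\hat a}$.

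**Step 3: a conjugacy preserves angles.** Write it as $h=(h_1,\varepsilon\vartheta+u)$, where $\varepsilon=\pm1$ and $u$ is a continuous real function. The function $u\circ F_a-2u$ is a constant integer. Adding this integer to $u$, we get $u\circ F_a=2u$.

By Steps 1 and 2, every $(t,0)$ with $t\ge s_0$ shares its neutral section with a point $(s,\vartheta_L)$ with $s_0\le s\le s_0+O(1)$. So $u$ is bounded on this forward invariant ray, and must vanish on it. Every orbit with dyadic angle reaches the ray. By continuity $u=0$ everywhere.

Choose $s_1\ge s_0$ so that $h_1\ge s_0$ on $\{t\ge s_1\}$. For large $L$, the points $(s_1,\vartheta_L)$ and $(s_1+V(\vartheta_L)-V(0),0)$ share a neutral section. If $\varepsilon=-1$, Step 1 applied to their images gives
$$h_1\bigl(s_1+V(\vartheta_L)-V(0),0\bigr)=h_1(s_1,\vartheta_L)+O(1)=O(1).$$
This is impossible, since $h$ preserves the end $t=\infty$. Thus $\varepsilon=1$.

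**Step 4.** Take $\vartheta=\vartheta_L[n,N]$ and $\vartheta^*=\vartheta_L[n+1,N^*]$. By (4),
$$V(\vartheta^*)-V(\vartheta)=\tfrac12\,4^{-n}(S_{N^*}-4S_N)+O(1),\tag{5}$$
which is bounded by hypothesis. So there are $t,t^*\in[s_1,s_1+O(1)]$ for which $(t,\vartheta)$ and $(t^*,\vartheta^*)$ share a neutral section. Their images are free, share a neutral section, and lie in a fixed compact set. Hence $\hat V(\vartheta^*)-\hat V(\vartheta)=O(1)$. Now apply (5) to the second map. ∎

To control the sums $S_n$ we use periodic orbits. Let $\Lambda_k(a)$ be the logarithm of the multiplier of the periodic point $\psi_a(1/(2^{k+1}-1))$, whose binary code repeats $0^k1$. It is positive, continuous in $a$, and $O(k)$ locally uniformly in $a$. Put $\lambda(a)=g_a'(0)=2/(1+a)$.

**Lemma 5.** *Let $a_1,\dots,a_m$ be nonzero, with the numbers $\log\lambda(a_i)$ pairwise incommensurable. Then the vectors $(\Lambda_k(a_1),\dots,\Lambda_k(a_m))$, $k\ge1$, span $\mathbb R^m$.*

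*Proof.* Fix $a\ne0$. The Koenigs linearization at $0$ extends to an increasing analytic diffeomorphism $\phi$ of $\mathbb R$ with $\phi(\lambda s)=g_a(\phi(s))$. Put $\tau(s)=\phi^{-1}(\phi(s)+1)$. This map has no fixed point, and
$$\lambda\tau(s)=\tau(\tau(\lambda s)).$$
If $\tau$ were affine, it would be a translation, forcing $\lambda=2$ and $a=0$. So $\tau'-\tau'(0)$ has a zero of some finite order $\nu\ge1$ at $0$.

The periodic point corresponds to a solution $s_k\to0$ of $\lambda^{k+1}s_k=\tau(s_k)$, and its multiplier is $\lambda^{k+1}/\tau'(s_k)$. Since $s_k\sim\tau(0)\lambda^{-k-1}$,
$$\Lambda_k(a)=(k+1)\log\lambda-\log\tau'(0)+(c+o(1))\lambda^{-\nu k},\qquad c\ne0 .$$
In a linear relation among the sequences $(\Lambda_k(a_i))_k$, the parts affine in $k$ must cancel. The remaining exponential rates are distinct, so all coefficients vanish. ∎

## Construction of the required parameters.

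We prove Theorem 1. Choose a nondegenerate closed interval $I\subset(-1,1)\setminus\{0\}$ and a word $e_0$ such that $(a,b(a,\gamma))\in U$ for all $a\in I$ and all admissible $\gamma$. Put
$$\kappa(a)=\sum_{k\ge1}2^{-k}\Lambda_k(a)>0 .$$

**Nested intervals.** Stage $j\ge1$ starts with finitely many disjoint nondegenerate closed intervals, initially just $I$. In each of them choose two points, so that the whole collection satisfies the hypothesis of Lemma 5. That lemma gives a finite combination
$$\chi_j(a)=\kappa(a)^{-1}\sum_k\alpha_{j,k}\Lambda_k(a)$$
equal to $0$ at the first point of each pair and to a common value $\delta_j>0$ at the second. Scale it so that $|\alpha_{j,k}|\le2^{-k-1}$. Then $|\chi_j|\le1/2$.

Choose a positive integer $A_j$ with $A_j^2\delta_j\ge j$, and put $L_j=(20A_j^2)^2$. Take $m_j\ge n_{L_j+1}$ so large that $R_j=A_j2^{m_j}$ satisfies
$$R_j\ge2\sum_{i<j}R_i^2,\qquad R_j\log^2R_j\le4^{m_j}/j .\tag{6}$$
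Put $M_j=2^jR_j^2$. By the intermediate value theorem, each current interval contains nondegenerate closed subintervals, numbered $i=0,\dots,M_j$ and of length at most $2^{-j}$, on which
$$|\chi_j-i\delta_j/M_j|\le\delta_j/(3M_j).\tag{7}$$
They are disjoint, and they form the next family.

Every sequence $\mathbf i\in\prod_j\{0,\dots,M_j\}$ now determines a point $a(\mathbf i)\in I$, continuously in $\mathbf i$.

**The angle $\gamma$.** Put $p_k(r)=2^{-k}+\alpha_{j,k}$ if $R_j<r\le2R_j$ for some $j$, and $p_k(r)=2^{-k}$ otherwise. The expansion of $\gamma$ is $e$ followed by rounds $r=1,2,\dots$. Round $r$ consists of $\lfloor rp_k(r)\rfloor$ consecutive copies of $0^k1$, for $k=1,2,\dots$ in turn. This $\gamma$ is admissible.

Round $r$ has length between $2\lfloor r/4\rfloor$ and $6r$. So the position $N(R)$ of the end of round $R$ satisfies
$$N(R)\asymp R^2,\qquad N(2R_j)\le20R_j^2=\sqrt{L_j}\,4^{m_j}.$$

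By bounded distortion, a run of $m$ copies of $0^k1$ contributes $m\Lambda_k(a)+O(1)$ to the sums $S_n(a)$. Round $r$ has $O(\log(r+1))$ runs. Its rounding errors total at most $\sum_k\min(1,2^{1-k}r)\Lambda_k=O(\log^2(r+1))$. Hence, for $R\ge2$,
$$\frac{S_{N(R)}(a)}{\kappa(a)}=\frac{R(R+1)}2+\sum_j\chi_j(a)\sum_{\substack{r\le R\\R_j<r\le2R_j}}r+O(R\log^2R).\tag{8}$$
The sum of $r$ over the full range $R_j<r\le2R_j$ lies between $R_j^2$ and $2R_j^2$.

Let $f_{\mathbf i}=f_{a,b(a,\gamma)}$ with $a=a(\mathbf i)$. We compare two sequences $\mathbf i,\mathbf i'$, writing $\hat a=a(\mathbf i')$.

**(A)** *If $|i_j-i_j'|\le1$ for all large $j$, then $f_{\mathbf i}$ and $f_{\mathbf i'}$ are conjugate on the plane.*

By (7), $R_j^2|\chi_j(a)-\chi_j(\hat a)|\le2^{-j}$ for large $j$. Use (8), together with $S_n=S_{N(R)}+O(R)$ for $N(R)\le n\le N(R+1)$. We obtain
$$S_n(a)/\kappa(a)-S_n(\hat a)/\kappa(\hat a)=O(\sqrt n\log^2n),$$
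and Lemma 3 applies.

**(B)** *If $i_j=0$ and $i_j'=M_j$ for infinitely many $j$, then $f_{\mathbf i}$ and $f_{\mathbf i'}$ are not locally conjugate.*

For such $j$ put $N=N(R_j)$ and $N^*=N(2R_j)$. By (6) and (8), for either parameter,
$$\frac{S_{N^*}-4S_N}{\kappa}=\chi_j\sum_{R_j<r\le2R_j}r+o(4^{m_j}).$$
At $a$, the first term on the right has absolute value at most $1$. At $\hat a$, it is at least $\delta_jR_j^2/2\ge j4^{m_j}/2$. By Lemma 1, a local conjugacy would contradict Lemma 4 with $L=L_j$ and $n=m_j$.

**Conclusion.** The origin is the only branch point in the plane, so a global conjugacy is also a local one. Thus (A) and (B) apply to all three notions of conjugacy.

For $x\in\{0,1\}^{\mathbb N}$ take $i_j=M_jx_j$. This gives the continuous reduction of eventual equality.

For $x\in\mathbb R^{\mathbb N}$ take $i_j=\min(M_j,\max(0,\lfloor x_j\rfloor))$, a Borel function of $x$. If $x_j-\hat x_j\to0$, the resulting maps are conjugate by (A). Were conjugacy classifiable by countable structures, Hjorth's theorem would give a comeager set $X$ on which all the maps are conjugate. But the pairs $(x,\hat x)$ with $x_j<0$ and $\hat x_j>M_j$ for infinitely many $j$ form a dense $G_\delta$ set. This set meets $X\times X$, contradicting (B). ∎

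## Cubic mappings.

We prove Theorem 2(a). Put
$$P(z)=yz-ix^4=xy+i(y^2-x^4),\qquad \sigma(z)=z-ix^2 .$$
The cubic map is $e^{i\pi\rho}P\circ\sigma$, so it is conjugate to $f=\sigma\circ(e^{i\pi\rho}P)$. The map $P$ is proper and has Jacobian $2y^2+4x^4$. Each nonzero value has exactly two preimages $\pm z$. So $f$ is an orientation-preserving two-fold branched covering with a branched sink at $0$.

Write
$$t(z)=-\log|z|,\qquad \xi(z)=\arg z/\pi,\qquad s(z)=\sin\pi(\xi(z)-\rho).$$
Call $z$ *thin* if $|y|\le|z|^2$. As $z\to0$, the following estimates hold.

* **(i)** $2t(z)-O(1)\le t(fz)\le4t(z)+O(1)$.
* **(ii)** If $z$ is thin, then $t(fz)\ge3t(z)-O(1)$.
* **(iii)** If $z$ is not thin, then $f(z)=e^{i\pi\rho}yz(1+O(|z|))$, and so $s(fz)=|y|/|z|+o(1)$.
* **(iv)** $|y|/|z|=\max(s(fz),0)+o(1)$.

For the upper bound in (i), note that $|P|\ge|z|^4$ if $|y|\ge2|z|^3$, and $|y^2-x^4|\ge|z|^4/2$ otherwise. For (iv) at thin points, use $\operatorname{Im}P/|P|\le|y|/|x|=o(1)$. The other assertions follow directly from the formula for $P$.

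Call $z\in W_f$ *slow* if its neutral section does not accumulate at $0$.

**Lemma 6.** *Slow points exist. At a slow point, $t(f^nz)=2^{n+o(n)}$. Every continuous function $u$ on $W_f$ with $u\circ f=2u$ vanishes at all slow points.*

*Proof.* Let $D$ be a small closed disc about $0$. The open sets $U_n=f^{-n}f^n(\operatorname{int}D)$ increase. Since $f$ is open, a point of $D$ maximizing $|f^n|$ lies in $\partial D\setminus U_n$. By compactness, some point of $\partial D$ lies in no $U_n$. It is slow.

For the other assertions we use backward orbits $w_0,w_1,\dots$, where $f(w_{j+1})=w_j$. Since $s(-z)=-s(z)$, we can require either $s(w_j)\ge0$ for all $j\ge1$, or $s(w_j)\le0$ for all $j\ge1$.

Consider the first choice. Fix $k$, and take $\eta>0$ with $\|i\rho\|>3\eta$ for $1\le i\le k$. Work in a disc $D$ that is small in terms of $k$ and $\eta$. Call $j\ge1$ *bad* if $s(w_j)<\eta$. If $j$ is not bad, (iv) and (iii) give
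$$t(w_j)\le(2+1/k)\,t(w_{j+1}),\qquad \xi(w_{j+1})=\xi(w_j)-\rho+o(1)\pmod1 .$$
If $j$ is bad, then $\|\xi(w_{j+1})\|\le\eta$ by (iv). By induction, none of $j+1,\dots,j+k$ is bad. In all cases $t(w_j)\le5t(w_{j+1})$. Therefore
$$t(w_0)\le25\bigl((2+1/k)5^{1/k}\bigr)^m\,t(w_m)\qquad\text{if }w_0,\dots,w_{m-1}\in D .$$

For a slow point $z$, take $D$ disjoint from its neutral section and put $w_0=f^n(z)$. Then $w_n\notin D$. Apply the estimate at the first exit from $D$, let $n\to\infty$, and then let $k\to\infty$. This gives $t(f^nz)\le2^{n+o(n)}$. The reverse inequality follows from (i).

Now make the second choice, in a fixed small disc $D$. By (iv), $s(w_j)=-\sin\pi\rho+o(1)$ for $j\ge2$. By (iii), $w_j$ is thin for $j\ge3$. So by (ii) the backward orbit reaches the compact set $f^{-1}(D)\setminus\operatorname{int}D$ within $\log t(w_0)/\log(5/2)+O(1)$ steps. Consequently
$$|u(w_0)|\le Ct(w_0)^\beta,\qquad \beta=\log2/\log(5/2)<1 .$$
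At a slow point this yields $2^n|u(z)|\le2^{\beta n+o(n)}$, so $u(z)=0$. ∎

We now recover $\rho$ from a slow orbit. On the universal cover of $\mathbb C\setminus\{0\}$ the function $\xi$ is real-valued. A half-turn increases $\xi$ by $1$ and $\xi\circ f$ by $2$. By (iii), we can therefore choose the lift of $f$ so that, at points that are not thin,
$$\xi\circ f=2\xi+\rho-\{\xi\}+o(1),\tag{9}$$
where braces denote the fractional part.

The function $\xi\circ f-2\xi$ is bounded near $0$, since $P$ maps each closed quadrant into a closed half-plane. Hence $\Xi=\lim2^{-n}\xi\circ f^n$ is continuous over $W_f$. It satisfies $\Xi\circ f=2\Xi$ and increases by $2$ under a full turn.

Let $z_n$ be a lifted orbit of a slow point, and put $\xi_n=\xi(z_n)$. By (i), (ii) and Lemma 6, the times at which $z_n$ is thin have density zero. By (9), every limit of the empirical distributions of $\xi_n\bmod1$ is invariant under rotation by $\rho$. So this sequence is equidistributed.

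It follows that $\{\xi_{n+j}\}-\{\xi_n+j\rho\}\to0$ in density, for each fixed $j$. Substitute this and (9) into the uniformly convergent series
$$\Xi(z_n)=\xi_n+\sum_{j\ge0}2^{-j-1}(\xi_{n+j+1}-2\xi_{n+j}).$$
We find that $\Xi(z_n)-\Psi_\rho(\xi_n)\to0$ in density, where
$$\Psi_\rho(\xi)=\xi+\rho-\sum_{j\ge0}2^{-j-1}\{\xi+j\rho\}=\sum_{j\ge0}2^{-j-1}\lfloor\xi+j\rho\rfloor .$$
The function $\Psi_\rho$ is monotone, commutes with integer translations, and maps $[0,1)$ into $(0,1)$. Thus $\Xi(z_n)\bmod1$ has limiting distribution $\nu_\rho=(\Psi_\rho)_*\mathrm{Leb}_{[0,1)}$. This is the classical Sturmian measure (see [10]). The first formula for $\Psi_\rho$ shows that its mean on $(0,1)$ is $\rho$.

Suppose the maps with parameters $\rho,\hat\rho$ are locally conjugate. By Lemma 1 there is a conjugacy $h$ of their basins, of degree $\varepsilon=\pm1$ on the fundamental group. For a lift of $h$, the function $\hat\Xi\circ h-\varepsilon\Xi$ descends to $W_f$. After adding an integer it satisfies $u\circ f=2u$, so it vanishes along the orbit of a slow point.

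Since $h$ preserves slow points, $\nu_{\hat\rho}$ is $\nu_\rho$ or its reflection. Comparing means gives $\hat\rho\in\{\rho,1-\rho\}$, and hence $\hat\rho=\rho$. ∎

## Quadratic mappings.

We prove Theorem 2(b). As in [4], we study the induced map on rays.

First, $Df(0)=0$. Otherwise, in suitable source and target coordinates, $f$ would have the form $(x,\varphi(x,y))$. It would be locally injective, hence injective, on each segment $x=\mathrm{const}\ne0$. This is impossible at a two-fold branch point.

So $f$ is homogeneous, and has the form $(2t+p(\theta),g(\theta))$ with $g$ a circle covering of degree $\pm2$. The substitution $t\mapsto t+\sum_{n\ge0}2^{-n-1}p(g^n\theta)$ removes $p$.

The map $g$ is doubling followed by a homeomorphism. Composing these in the opposite order shows that $g$ is conjugate to the map induced by $f$ on $\mathbb{RP}^1$. This is a quadratic rational map for which the real circle is completely invariant. We use standard facts about its Julia set $J\subset\mathbb{RP}^1$ from [11].

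There is a monotone semiconjugacy from $g$ to $\theta\mapsto\pm2\theta$ [3, Proposition 1]. An open arc meeting $J$ contains two iterated preimages of a fixed point in $J$. Some iterate therefore maps the arc onto the circle, and the semiconjugacy does not collapse it. In particular, if $J$ is the whole circle, then $f$ is conjugate to $z^2$ or $\bar z^2$.

Otherwise the Fatou set is connected, and is the basin of a real attracting or parabolic fixed point. One gap $I$ of $J$ is then invariant, and every gap is eventually mapped homeomorphically onto it. The semiconjugacy collapses exactly the closed gaps, and can be normalized to send $I$ to $0$. Thus two such maps $g,\hat g$ of the same degree have, in suitable coordinates, the same $J$ and $I$, and agree on $J$.

Choose an isotopy $h_t$ of $\bar I$, $1\le t\le2$, from the identity to $\hat g g^{-1}$. Extend it to all $t>0$, and then to all gaps, by the rule
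$$h_{2t}\,g=\hat g\,h_t ,$$
with each gap mapped to itself. Put $h_t=\mathrm{id}$ on $J$. Since the lengths of the gaps tend to zero, $(t,\theta)\mapsto(t,h_t(\theta))$ is a homeomorphism. It conjugates the punctured basins.

There are therefore at most four classes. The maps
$$z^2,\qquad \bar z^2,\qquad (3x+iy)^2,\qquad (3x-iy)^2$$
represent four different ones. They are distinguished by orientation and by the existence of isolated points in neutral sections. Such points occur only for the last two maps, which have an attracting fixed ray. ∎

## Smooth perturbations.

We prove Theorem 3. By (1) and $|f_{a,b}(z)|\ge c|z|^6$, the Jacobian of $f_{a,b}$ is at least $c'|z|^{10}$. So any two germs $f_1,f_2$ with its $17$-jet satisfy, for small $z\ne0$,
$$0<|f_i(z)|\le|z|^3,\qquad \|Df_i(z)^{-1}\|\le C|z|^{-7},\qquad |f_1(z)-f_2(z)|\le C|z|^{18}.$$

Let $B(z)$ be the closed disc of radius $|z|^8$ about $z$. On it $Df_i$ varies by $O(|z|^{10})$. Hence
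$$|f_i(p)-f_i(q)|\ge|z|^8|p-q|\qquad(p,q\in B(z)),\tag{10}$$
and $f_i(B(z))$ contains the disc of radius $|z|^{16}$ about $f_i(z)$. In particular, $f_2(B(z))\supset B(f_1z)$.

Put $z_n=f_1^n(z)$. By compactness there is a point $h(z)$ with $f_2^nh(z)\in B(z_n)$ for all $n$. It is unique: by (10) and $\prod_{i<n}|z_i|\ge|z_n|^{1/2}$, two such points are within $2|z_n|^4$ of each other for every $n$. Uniqueness gives the continuity of $h$ and the identity $hf_1=f_2h$. Setting $h(0)=0$ extends $h$ continuously.

Finally, (10) gives
$$|f_2^nh(z)-z_n|\le|z_n|^{-8}\bigl(|z_n|^{24}+C|z_n|^{18}\bigr)\le|z_n|^9 .$$
So $z_n\in B(f_2^nh(z))$ for all $n$, and the same construction with $f_1,f_2$ exchanged gives a local inverse of $h$. ∎
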